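# Polynomial-Time Mixing of the Affine Invariant Ensemble Sampler on Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random walk Metropolis and the Metropolis-adjusted Langevin algorithm are not geometrically ergodic on Student's t and similar heavy-tailed targets. We prove that the stretch move of Goodman and Weare, the default sampler of the `emcee` package, is free of this defect. Let the target density on $\mathbb R^d$ be within a factor $L$ of $V^{-(d+\nu)}$, where $V$ is any positive convex function and $\nu\in(0,1]$. For every ensemble size $N\ge d+2$, the unmodified sampler has spectral gap at least $1/(N\operatorname{poly}(d,L,1/\nu))$. The bound is uniform in $V$ and requires no smoothness, conditioning or finite mean. We also show that $d+2$ walkers are necessary, and that the dependence on $1/\nu$ is at least quadratic.

## 1 Introduction

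Distributions with polynomial tails are common in Bayesian learning. They arise from robust priors and whenever an unknown noise scale is integrated out. The standard samplers handle them poorly. Random walk Metropolis is geometrically ergodic only if the target has an exponential moment (Jarner and Tweedie, 2003). The Metropolis-adjusted Langevin algorithm and Hamiltonian Monte Carlo with a fixed integration time also fail to be geometrically ergodic on Student-type targets (Roberts and Tweedie, 1996; Livingstone et al., 2019).

The usual remedies transform the space or redesign the proposal, and they require a center, a scale or a tail index to be chosen. One would like a single general-purpose chain that uses only density evaluations and converges geometrically, at a rate polynomial in the dimension, on a broad class of heavy-tailed targets.

A candidate is already in wide use. The stretch move (Goodman and Weare, 2010; Foreman-Mackey et al., 2013) evolves $N$ walkers, and updates one of them by multiplying its distance from another by a random factor. Multiplicative steps suit polynomial tails. However, the ensemble supplies all directions and step lengths itself. It can flatten onto a hyperplane, and under heavy tails its members lie at very different scales. To our knowledge, no convergence rate for the stretch move has been published for any heavy-tailed target. This paper proves one for a nonparametric class with arbitrarily heavy polynomial tails.

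### 1.1 Contributions

We consider densities $\pi$ on $\mathbb R^d$ with
$$L^{-1}V^{-(d+\nu)}\le\pi\le V^{-(d+\nu)},\qquad V\text{ convex}.$$

- For $N\ge d+2$, we bound the spectral gap below by $1/(N\operatorname{poly}(d,L,1/\nu))$, uniformly in $V$ (Theorem A). The polynomial dependence on $L$ is not automatic: perturbing the law of the whole ensemble would lose a factor exponential in the number of walkers.
- We deduce mixing times that are logarithmic in the accuracy and in the quality of the initialization. These bounds cover the sequential and the randomly split implementations (Corollary 2.1).
- We show that there is no gap if $N\le d+1$ or if $\pi$ has no finite moment of positive order. The gap is $O(\nu^2/N)$ for Student's t with $\nu$ degrees of freedom. Unimodality cannot replace the convexity hypothesis, even for light tails (Theorem B).

The degree of the polynomial is a universal constant. It is large, and we do not optimize it.

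### 1.2 Related Literature

The closest results concern affine invariant Langevin dynamics, a gradient-based ensemble diffusion. Garbuno-Inigo et al. (2020) prove that it is ergodic for $N\ge d+2$ and targets with Gaussian-type tails, and they note the obstruction for $N\le d+1$. Tan and Chen (2026) establish geometric ergodicity and a spectral gap for this diffusion using a Foster–Lyapunov function. For the stretch move itself, Huijser et al. (2022) and Chen (2025) study high-dimensional Gaussian targets. Its ancestor, adaptive direction sampling, has a qualitative convergence theory (Roberts and Gilks, 1994).

Geometric ergodicity under heavy tails has been obtained by changes of variables (Johnson and Geyer, 2012), scale-mixed proposals (Kamatani, 2017) and stereographic projection (Yang et al., 2024). He et al. (2024) obtain high-accuracy guarantees for a proximal sampler, given an oracle built from stable laws. For $L=1$, our targets are the convex measures of Borell (1975). Chandrasekaran et al. (2009) analyze the ball walk for such densities. Their bounds depend on the diameter of the support, so truncating a heavy tail costs a power of the inverse accuracy. Bounded perturbations of log-concave densities go back to Applegate and Kannan (1991).

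Several ingredients of our proof have precedents. Ball (1988) and Bobkov (2010) associate convex bodies with log-concave and convex measures. A walker with frozen partners resembles coordinate hit-and-run (Narayanan and Srivastava, 2022; Laddha and Vempala, 2023). Variance inequalities in which a variable can be updated only when the others are well placed are used for kinetically constrained models (Martinelli and Toninelli, 2019). Our last step joins overlapping regions in the manner of Madras and Randall (2002).

### 1.3 Organization of the Paper

Sections 2.1 and 2.2 define the targets and the samplers. Section 2.3 describes the difficulties informally, Section 2.4 states the results, and Section 2.5 lists open questions. The theorems are proved in Section 3, which begins with an overview. Appendix A converts the spectral gap into mixing times.

## 2 Setting and Main Result

### 2.1 Target Distributions

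The basic targets are the probability densities $V^{-(d+\nu)}$, where $V:\mathbb R^d\to(0,\infty]$ is convex and $\nu>0$. Examples are:

- Student's t with $\nu$ degrees of freedom, with any location and scale matrix;
- the multivariate Pareto density, proportional to $(1+\sum_i x_i)^{-(d+\nu)}$ on the positive orthant;
- restrictions of these to arbitrary convex sets.

The class grows as $\nu$ decreases, because a power $V^r$ with $r\ge1$ is again convex. We may therefore assume $\nu\le1$. The class $\nu=1$ contains the Cauchy distribution, all the classes with $\nu>1$, and every log-concave density $e^{-U}$ (take $V=e^{U/(d+1)}$).

We also allow a bounded multiplicative perturbation. This admits discontinuous and multimodal targets, for instance every density that lies between two positive multiples of $(1+|x|)^{-(d+\nu)}$.

### 2.2 Sampling Algorithms

The state is an ensemble $X=(x_1,\dots,x_N)\in(\mathbb R^d)^N$ with $N\ge2$. Fix $a>1$; the default is $a=2$. Let
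$$g_a(z)=c_az^{-1/2}\,\mathbf 1_{[1/a,a]}(z),\qquad c_a=\frac{1}{2(a^{1/2}-a^{-1/2})}.$$
For $k\ne j$, the *stretch move* $P_{kj}$ draws $z\sim g_a$ and proposes to replace $x_k$ by
$$x'=x_j+z(x_k-x_j).$$
It accepts with probability $\min\{1,z^{d-1}\pi(x')/\pi(x_k)\}$. This kernel is reversible with respect to $\Pi=\pi^{\otimes N}$ (Goodman and Weare, 2010). Writing $X'$ for the proposed ensemble, its Dirichlet form is
$$\mathcal E_{kj}(F)=\frac12\int (F(X')-F(X))^2\min\{\pi(x_k),z^{d-1}\pi(x')\}\,g_a(z)\,dz\,dx_k\prod_{i\ne k}\pi(dx_i).\tag{2.1}$$

The *random scan* sampler $P$ is the average of the $P_{kj}$ over all ordered pairs. Its Dirichlet form $\mathcal E$ is the average of the $\mathcal E_{kj}$, and
$$\operatorname{gap}(P)=\inf\{\mathcal E(F):\operatorname{Var}_\Pi F=1\}.$$

A *sweep* updates every walker once. It chooses an order and nonempty partner sets $J_k\not\ni k$, possibly at random but independently of the state. It then applies the kernels $|J_k|^{-1}\sum_{j\in J_k}P_{kj}$ in that order. We require that, after averaging over $J_k$, the partner of $k$ is uniform among the other walkers. This covers the sequential sampler of Goodman and Weare. It also covers the parallel sampler of Foreman-Mackey et al. when its two halves are drawn at random in each sweep.

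### 2.3 Tails and Collapse

Suppose that $x_k$ is far out in a tail of order $|x|^{-(d+\nu)}$, while $x_j$ is near the origin. Then $u=\log|x_k-x_j|$ has density roughly $e^{-\nu u}$, and the stretch move changes $u$ by steps of order one. This suggests a relaxation time of order $\nu^{-2}$.

Two effects are missing from this picture. First, ensembles contained in a hyperplane form an invariant set, and near it the transverse steps are arbitrarily short. A spectral gap requires the chain to leave this region at a uniform rate. Second, for small $\nu$ the distances of typical walkers from the origin differ by factors $e^{\Theta(1/\nu)}$. A near walker then rejects almost every proposal made with a far partner, while a far walker with a near partner barely changes direction.

We treat both effects in homogeneous coordinates. There the target becomes a weighted measure on a *bounded* convex set in $\mathbb R^{d+1}$, and a stretch move adds a multiple of one vector to another. Among any $d+2$ vectors, one lies in the symmetric parallelepiped spanned by the others. If that parallelepiped is thin, this walker can leave it quickly, and it thickens the ensemble in doing so.

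### 2.4 Main Result

**Hypothesis H1.** There are $\nu\in(0,1]$, $L\ge1$ and a convex function $V:\mathbb R^d\to(0,\infty]$ such that the probability density $\pi$ satisfies
$$L^{-1}V^{-(d+\nu)}\le\pi\le V^{-(d+\nu)}.$$

**Hypothesis H2.** The ensemble size satisfies $N\ge d+2$.

We collect the parameters in
$$M:=\frac{2dL}{\nu}\max\Big\{a,\frac1{a-1}\Big\}.$$

**Theorem A.** *There is a universal constant $C$ such that, under H1 and H2,*
$$\operatorname{gap}(P)\ge\frac{1}{NM^{C}}.$$

**Corollary 2.1.** *Assume H1 and H2. Initialize the walkers independently from a density $\pi_0\le b\pi$. For a universal constant $C$, the total variation distance between the law of the ensemble and $\Pi$ is at most*

1. *$b^{N/2}\exp(-n/(NM^C))$ after $n$ random scan steps;*
2. *$b^{N/2}\exp(-n/(N^2M^C))$ after $n$ sweeps.*

As an example, consider a Student target with $\nu\le1$ degrees of freedom. Suppose that its location, scale matrix and inverse scale matrix have norm at most $R\ge2$. If $\pi_0$ is uniform on the unit ball, then $\log b=O(d\log(dR/\nu))$. With $N=d+2$ and $a=2$, accuracy $\epsilon$ therefore costs $\operatorname{poly}(d,1/\nu)\log(R/\epsilon)$ density evaluations. The algorithm uses neither $R$ nor $\nu$.

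The second theorem shows that the hypotheses cannot simply be dropped.

**Theorem B.** *Let $\pi$ be any probability density on $\mathbb R^d$.*

1. *If $N\le d+1$, then $\operatorname{gap}(P)=0$.*
2. *If $\int|x|^q\pi(dx)=\infty$ for some $q>0$, then $\operatorname{gap}(P)\le(q\log a)^2/(4N)$.*
3. *There is a radially nonincreasing $\pi$ with a finite exponential moment such that $\operatorname{gap}(P)=0$ for every $N$.*

**Remark 2.2.** For $\nu=L=1$, Lemma 3.1 below reduces sampling from $\pi$ to uniform sampling from a convex body. In that case a purpose-built polynomial algorithm is also available. Theorem A concerns a sampler that is given no such reduction.

### 2.5 Possible Extensions and Outlook

The optimal exponents in Theorem A remain open. In particular, we do not know whether the order $\nu^2$ in Theorem B is attained uniformly in $V$. Corollary 2.1 assumes a random initialization, and a deterministic start would need an additional smoothing estimate. Finally, H1 does not cover products of heavy-tailed coordinates, whose tails concentrate along the axes.

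## 3 Proofs of the Main Results

### 3.1 Overview

Section 3.2 introduces homogeneous coordinates. Section 3.3 shows that stretch moves control all small shears of the lifted ensemble, even between walkers at very different scales. Sections 3.4–3.6 prove a variance inequality at one scale. Section 3.7 sums over scales and proves Theorem A, and Section 3.8 proves Theorem B.

We use three classical results.

- **John (1948).** For a bounded open convex set $B\subset\mathbb R^D$, there are an inner product and a point $o$ such that $\{|\xi-o|<1\}\subseteq B\subseteq\{|\xi-o|<D\}$.
- **Payne and Weinberger (1960); Bebendorf (2003).** On such a set, a $C^1$ function $g$ with bounded gradient and mean $\kappa$ satisfies $\int_B(g-\kappa)^2\le\frac14\operatorname{diam}(B)^2\int_B|\nabla g|^2$.
- **Efron and Stein (1981).** Under a product measure, $F\in L^2$ has an orthogonal decomposition $\sum_JF_J$ over sets of coordinates, such that $\mathbb E\operatorname{Var}_SF=\sum_{J\cap S\neq\emptyset}\|F_J\|^2$. Here $\operatorname{Var}_S$ is the variance in the coordinates $S$. In particular, $\operatorname{Var}F\le\sum_k\mathbb E\operatorname{Var}_kF$.

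Until the last paragraph of Section 3.7, we assume H1 and $N=d+2$. We write $A\lesssim A'$ if $A\le M^CA'$ for a universal constant $C$. Since $M\ge2$, this notation absorbs numerical constants. We also set
$$D=d+1,\qquad\beta=d+\nu\le D,\qquad\rho=\frac1{2D},\qquad\varepsilon=2\rho^2=\frac1{2D^2}.$$
By density, it suffices to consider bounded Borel functions $F$.

### 3.2 Homogeneous Coordinates

Write a point of $\mathbb R^d\times(0,\infty)$ as $\xi=t\cdot(x,1)$, and put $t(\xi)=t$ and $[\xi]=x$. On this half-space define
$$m(d\xi)=t(\xi)^{\nu-1}d\xi=t^{\beta-1}\,dt\,dx.$$

A *body* is a bounded open convex subset $B$ of the half-space whose closure contains $0$. We write $B_i=(1+i/D)B$. These sets increase with $i$, and $B_i+s\overline B\subseteq B_{i+1}$ for $0\le s\le1/D$.

For $\lambda=1+i/D$ and $h\ge0$,
$$\int_{B_i}h\,dm=\lambda^\beta\int_Bh(\lambda\xi)\,m(d\xi)\le e^i\int_Bh(\lambda\xi)\,m(d\xi).\tag{3.1}$$
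The same bound holds for Lebesgue measure.

After a change on a null set, we may assume that $\{V<\infty\}$ is open. On that set let $\varphi=\pi V^\beta\in[1/L,1]$. Define
$$K=\{\xi:t(\xi)V([\xi])<1\},\qquad\mu(d\xi)=\beta\varphi([\xi])\mathbf 1_K(\xi)\,m(d\xi).$$

**Lemma 3.1.** *The set $K$ is a body, $\mu$ is a probability measure, and $[\xi]\sim\pi$ if $\xi\sim\mu$.*

*Proof.* The last two claims follow from $\beta\int_0^{1/V}t^{\beta-1}dt=V^{-\beta}$. The function $t(\xi)V([\xi])$ is the perspective of $V$, so it is convex and positively homogeneous. Hence $K$ is open and convex, and $0\in\overline K$.

If $K$ were unbounded, it would contain a half-infinite cylinder. Along that cylinder $t$ grows at most linearly, so its $m$-measure would be infinite. This contradicts $m(K)\le L/\beta$. ∎

We lift $F$ to $\Xi=(\xi_1,\dots,\xi_N)$ by setting $F(\Xi)=F([\xi_1],\dots,[\xi_N])$. The lift is *scale invariant*: multiplying any one argument by a positive number does not change it.

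Let $T^s_{kj}$ be the shear that replaces $\xi_k$ by $\xi_k+s\xi_j$, and define
$$\Gamma(\Xi)=\sum_{k\ne j}\int_0^{2\varepsilon}\big(F(T^s_{kj}\Xi)-F(\Xi)\big)^2ds.$$

For $\nu<1$ the weight $t^{\nu-1}$ is singular, so a translate of $m$ is not dominated by a multiple of $m$. A random translate is.

**Lemma 3.2.** *Let $B$ be a body and $\zeta$ a random vector in $D^{-1}B$. Suppose that $t(\zeta)$ takes values in $(0,b)$ and has a density bounded by $A/b$. Then, for all Borel $h\ge0$,*
$$\int_{B_i}\mathbb E\,h(\xi+\zeta)\,m(d\xi)\le\frac{2A}{\nu}\int_{B_{i+1}}h(\xi)\max\{t(\xi),b\}^{\nu-1}d\xi.$$
*The last measure is bounded both by $m$ and by $b^{\nu-1}d\xi$.*

*Proof.* Take $\xi+\zeta$ as the new variable. It remains to bound $\mathbb E[(t-t(\zeta))^{\nu-1}\mathbf 1_{t(\zeta)<t}]$ for $t>0$. If $t\ge2b$, this is at most $2t^{\nu-1}$, and $A\ge1$. If $t<2b$, it is at most
$$\frac Ab\int_0^bu^{\nu-1}du=\frac A\nu b^{\nu-1}\le\frac{2A}\nu\max\{t,b\}^{\nu-1}.\qquad∎$$

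### 3.3 From Stretch Moves to Shears

**Proposition 3.3.** $\int\Gamma\,d\mu^{\otimes N}\lesssim\mathcal E(F)$.

*Proof.* Fix $k\ne j$ and all other walkers. Write $f(\xi,\eta)$ for $F$ as a function of $(\xi_k,\xi_j)$, and let $\tau=t(\xi)/t(\eta)$. With $x'=y+z(x-y)$, put
$$I=\iint\int_{1/a}^1(f(x',y)-f(x,y))^2\min\{V(x)^{-\beta},z^{d-1}V(x')^{-\beta}\}\,V(y)^{-\beta}\,dz\,dx\,dy.$$
Let $I^*$ be the same quantity with the two walkers exchanged. By H1 and (2.1), the average of $I+I^*$ over the other walkers is $\lesssim\mathcal E_{kj}(F)+\mathcal E_{jk}(F)$. Since $\mu\le\beta m$, it suffices to show
$$\int_{K\times K}\int_0^{2\varepsilon}(f(\xi+s\eta,\eta)-f(\xi,\eta))^2\,ds\,dm^{\otimes2}\lesssim I+I^*.\tag{3.2}$$

*Step 1: a single stretch move.* Let $\theta_0=\min\{a-1,\varepsilon/(2D)\}$ and
$$\Delta(\xi,\eta)=\int_0^{\theta_0}(f(\xi+\theta\tau\eta,\eta)-f(\xi,\eta))^2d\theta.$$
Put $x=[\xi]$, $y=[\eta]$ and $z=1/(1+\theta)\in[1/a,1]$. Then $\xi+\theta\tau\eta=(t(\xi)/z)(x',1)$.

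If $\xi\in K_1$, $\eta\in K$ and $\tau\le2/\varepsilon$, this point lies in $K_2$. Hence
$$t(\xi)\le(1+2/D)\min\{1/V(x),\,z/V(x')\},\qquad t(\eta)\le1/V(y).$$
For fixed $x,y,\theta$, we integrate $t(\xi)^{\beta-1}t(\eta)^{\beta-1}$ over this range. Using $z^\beta\le z^{d-1}$ and $|d\theta/dz|\le4$, we obtain
$$\int_{K_1\times K}\mathbf 1_{\tau\le2/\varepsilon}\,\Delta\,dm^{\otimes2}\lesssim I.\tag{3.3}$$

*Step 2: shears with $\tau\le1/\varepsilon$.* Define
$$h(\xi,\eta)=\mathbf 1_{\tau\le1/\varepsilon}\int_0^{1/D}(f(\xi+s\eta,\eta)-f(\xi,\eta))^2ds.$$
We claim that
$$\int_{K_1\times K_1}h\,dm^{\otimes2}\lesssim I.\tag{3.4}$$
The function $h$ is invariant under joint scaling of its arguments. By (3.1), it is therefore enough to integrate over $K\times K$.

Fix $\eta\in K$ and write $\xi=\xi_0+\tau\eta$ with $t(\xi_0)=0$. Then $m(d\xi)=t(\eta)^\nu\tau^{\nu-1}d\tau\,d\xi_0$. Fix $\xi_0$ as well, and regard $f$ and $\Delta$ as functions of $\tau$. Let
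$$U=\{\tau\le1/\varepsilon:\xi_0+\tau\eta\in K\},\qquad U'=U+[0,1/D].$$
Points with $\tau\in U'$ lie in $K_1$ and satisfy $\tau\le2/\varepsilon$.

Choose a $C^1$ probability density $\chi$ supported in $(0,\theta_0)$ with $|\chi|+|\chi'|\lesssim1$. Set $\bar f(\tau)=\int f((1+\theta)\tau)\chi(\theta)d\theta$. Then
$$\tau\bar f'(\tau)=-\int\big(f((1+\theta)\tau)-f(\tau)\big)\big((1+\theta)\chi(\theta)\big)'d\theta,$$
so $(f-\bar f)^2+\tau^2(\bar f')^2\lesssim\Delta$.

We split $f(\tau+s)-f(\tau)$ into two smoothing errors and an increment of $\bar f$. We then integrate each square against $\tau^{\nu-1}d\tau\,ds$ over $U\times(0,1/D)$.

- The error at $\tau$ contributes $\lesssim\int_U\Delta\,\tau^{\nu-1}d\tau$.
- The error at $u=\tau+s$ contributes at most $\nu^{-1}\int_{U'}(f-\bar f)^2u^\nu du$, where $u\le2/\varepsilon$.
- For the increment, Cauchy–Schwarz gives
$$(\bar f(\tau+s)-\bar f(\tau))^2\le\frac2\nu\tau^{-\nu/2}\int_{U'\cap(\tau,\infty)}\bar f'(u)^2u^{1+\nu/2}du.$$
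By Fubini's theorem, it contributes at most $4\nu^{-2}\int_{U'}\bar f'(u)^2u^{1+\nu}du$.

Each contribution is $\lesssim\int_{U'}\Delta(u)u^{\nu-1}du$. Integrating over $\xi_0$ and $\eta$ and using (3.3) proves (3.4).

Let $h^*$ be the analogue of $h$ with the walkers exchanged. It satisfies (3.4) with $I^*$ in place of $I$.

*Step 3: shears with $\tau>1$.* Step 2 bounds the part of (3.2) where $\tau\le1$. On the remaining part, we first bring the partner closer, then move, and then send the partner back.

For $s\in(0,2\varepsilon)$ and $r\in(\varepsilon,2\varepsilon)$, put
$$\xi^+=\xi+s\eta,\qquad\eta^+=\eta+r\xi,\qquad s'=\frac{s}{1-rs},\qquad r'=\frac r{1-rs}.$$
Then $s',r'\le1/D$, and $\partial s'/\partial s=\partial r'/\partial r\ge1$. Moreover,
$$\xi+s'\eta^+=\frac{\xi^+}{1-rs},\qquad\eta+r'\xi^+=\frac{\eta^+}{1-rs}.$$
Scale invariance therefore gives
$$\begin{aligned}f(\xi^+,\eta)-f(\xi,\eta)={}&\big[f(\xi,\eta+r\xi)-f(\xi,\eta)\big]\\&+\big[f(\xi+s'\eta^+,\eta^+)-f(\xi,\eta^+)\big]\\&-\big[f(\xi^+,\eta+r'\xi^+)-f(\xi^+,\eta)\big].\end{aligned}$$
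Since $\tau>1$, the three ratios $t(\eta)/t(\xi)$, $t(\xi)/t(\eta^+)$ and $t(\eta)/t(\xi^+)$ are at most $1/\varepsilon$. We square, integrate over $s$, and average over $r$. This yields
$$\int_0^{2\varepsilon}(f(\xi^+,\eta)-f(\xi,\eta))^2ds\lesssim h^*(\xi,\eta)+\mathbb E_r\,h(\xi,\eta^+)+\int_0^{2\varepsilon}h^*(\xi^+,\eta)\,ds.$$

Now integrate over $(K\times K)\cap\{\tau>1\}$. For the second term, apply Lemma 3.2 in the variable $\eta$, with $\zeta=r\xi$ and $A=2$. For the third, use $\xi^+\in K_1$ as the variable. Here $t(\xi^+)\le2t(\xi)$, so $t(\xi)^{\nu-1}\le2t(\xi^+)^{\nu-1}$. All three terms are then controlled by (3.4) and its analogue, which proves (3.2). ∎

### 3.4 Geometry of a Single Scale

In Sections 3.4–3.6 we fix $0<T\le\sup_Kt$. We work with the body $B=K\cap\{t<T\}$ and the measure $\mu_B=\mu(\,\cdot\mid B)$. No implicit constant depends on $T$.

We make three normalizations.

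- A common dilation of all walkers changes neither $F$ nor $\Gamma$, so we assume $\sup_Bt=T=1$.
- We multiply Lebesgue measure, and with it $m$, by a constant so that $B$ has volume one.
- Norms, gradients and orthogonality refer to John's inner product for $B$. Since $0\in\overline B$, we have $|\xi|\le2D$ on $\overline B$.

**Lemma 3.4.** *We have $\mu_B(t\ge\rho)\ge\nu/(5L)$. On $B$, we have $m\lesssim\mu_B\lesssim m$.*

*Proof.* Let $A(t)$ be the volume of the section of $B$ at height $t$. Fix $0<t'<t\le1/D$. The cone joining the section at height $t'$ to a point of $\overline B$ at height one shows that
$$A(t)\ge(1-1/D)^dA(t')\ge A(t')/e.$$
With $A_*=\sup_{t<\rho}A(t)$, it follows that
$$m(B\cap\{t<\rho\})\le\frac{A_*\rho^\nu}\nu,\qquad m(B\cap\{\rho\le t\le2\rho\})\ge\frac{2^\nu-1}{e}\cdot\frac{A_*\rho^\nu}\nu.$$
Since $(2^\nu-1)/e\ge\nu/4$, we obtain
$$1\le m(B)\le\frac5\nu\,m(B\cap\{t\ge\rho\})\le\frac5{\nu\rho}.$$
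Both claims now follow from $1/L\le\varphi\le1$. ∎

For a unit vector $u$ and $w>0$, let $\Sigma(u,w)$ be the slab $\{\xi:|u\cdot\xi|\le w\}$.

**Lemma 3.5.** *For $g\in C^1(B_1)$ and $0<r\le1/D$,*
$$\int_{B\cap\Sigma(u,w)}g^2d\xi\le\frac{4w}r\int_{B_1}g^2d\xi+16D^2wr\int_{B_1}|\nabla g|^2d\xi.$$
*In particular, $B\cap\Sigma(u,w)$ has volume $\lesssim w$.*

*Proof.* One of the points $v=o\pm u\in\overline B$ satisfies $|u\cdot v|\ge1$. For $\xi\in B$,
$$g(\xi)^2\le\frac2r\int_0^rg(\xi+\theta v)^2d\theta+2r|v|^2\int_0^r|\nabla g(\xi+\theta v)|^2d\theta.$$
Integrate over $B\cap\Sigma(u,w)$. A given point of $B_1$ equals $\xi+\theta v$ with $\xi\in\Sigma(u,w)$ only for $\theta$ in an interval of length at most $2w$. This proves the inequality. The volume bound is the case $g=1$, $r=1/D$. ∎

**Corollary 3.6.**

1. *For every $u$, we have $\mu_B(\Sigma(u,w)\cap\{t\ge\rho^4\})\lesssim w$.*
2. *If $u\cdot\eta=0$ for some $\eta\in B$ with $t(\eta)\ge\rho^4$, then $\mu_B(\Sigma(u,w))\lesssim w$.*
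3. *If $\eta\in B$, $t(\eta)\ge\rho^2$ and $f$ is scale invariant, then*
$$\int f^2d\mu_B\lesssim\int\!\!\int_0^{2\varepsilon}(f(\xi+s\eta)-f(\xi))^2ds\,\mu_B(d\xi)+\int_{\{t\ge\rho^4\}}f^2d\mu_B.$$

*Proof.* Part 1 follows from Lemmas 3.4 and 3.5, since $t^{\nu-1}\le\rho^{-4}$ on the set in question.

For the other two parts, let $\zeta=s\eta$ with $s$ uniform on $(\varepsilon,2\varepsilon)$. Lemma 3.2 applies with $A=2$ and $b=2\varepsilon t(\eta)\gtrsim1$.

In part 2, the slab $\Sigma=\Sigma(u,w)$ is invariant under translation by $\zeta$. By Lemma 3.2 and (3.1),
$$m(B\cap\Sigma)\lesssim\operatorname{vol}(B_1\cap\Sigma)\lesssim\operatorname{vol}(B\cap\Sigma)\lesssim w.$$

In part 3, use $f(\xi)^2\le2(f(\xi+\zeta)-f(\xi))^2+2f(\xi+\zeta)^2$, and note that $t(\xi+\zeta)\ge2\rho^4$. Apply Lemma 3.2 to $f^2\mathbf 1_{t\ge2\rho^4}$, and return from $B_1$ to $B$ by (3.1). ∎

### 3.5 One Walker with Frozen Partners

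Since $N=D+1$, each walker has exactly $D$ partners. Let $\eta_1,\dots,\eta_D\in B$ be a basis of $\mathbb R^D$. Let $\sigma$ be its least singular value, and let $Z$ be its symmetric parallelepiped:
$$\sigma^2=\min_{|u|=1}\sum_j(u\cdot\eta_j)^2=\min_{\sum_jc_j^2=1}\Big|\sum_jc_j\eta_j\Big|^2,\qquad Z=\Big\{\sum_jc_j\eta_j:\max_j|c_j|\le1\Big\}.$$
Equilibration becomes slow as $\sigma\to0$. The second part of the next lemma shows that escape from $Z$ does not.

**Lemma 3.7.** *Suppose that $\max_jt(\eta_j)\ge\rho^4$. Let $f$ be bounded and scale invariant, and put*
$$h_j(\xi)=\int_0^{2\varepsilon}(f(\xi+s\eta_j)-f(\xi))^2ds,\qquad G=\sum_j\int h_j\,d\mu_B.$$

1. *We have $\operatorname{Var}_{\mu_B}f\lesssim\sigma^{-2}G$.*
2. *If $0<\delta<1$ and $\sigma\le\delta/(2D^2)$, then*
$$\int_Zf^2d\mu_B\lesssim\delta\int f^2d\mu_B+\delta^{-1}G.$$

*Proof.* Choose a $C^1$ probability density $\psi$ supported in $[\varepsilon,2\varepsilon]$, with $\psi\le2/\varepsilon$ and $\int(\psi')^2/\psi\le40/\varepsilon^2$. One arch of a squared sine has these properties. Let $s_1,\dots,s_D$ be independent with density $\psi$. Define
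$$\zeta_j=\sum_{i\le j}s_i\eta_i,\qquad\zeta=\zeta_D,\qquad\bar f(\xi)=\mathbb Ef(\xi+\zeta),\qquad\Delta(\xi)=\mathbb E(f(\xi+\zeta)-f(\xi))^2.$$

The vector $\zeta$ has a compactly supported $C^1$ density. Hence $\bar f$ is $C^1$ with bounded gradient, and
$$\eta_j\cdot\nabla\bar f(\xi)=-\mathbb E\Big[(f(\xi+\zeta)-f(\xi))\frac{\psi'(s_j)}{\psi(s_j)}\Big].$$
By Cauchy–Schwarz, $(f-\bar f)^2+\sigma^2|\nabla\bar f|^2\lesssim\Delta$.

Telescoping gives $\Delta(\xi)\lesssim\sum_j\mathbb Eh_j(\xi+\zeta_{j-1})$, where $\zeta_0=0$. For $j\ge1$, the vector $\zeta_j$ lies in $D^{-1}B$, and $t(\zeta_j)$ has density at most $2/(\varepsilon\max_{i\le j}t(\eta_i))$. Thus Lemma 3.2 applies to $\zeta_j$ with $b=2\varepsilon\sum_{i\le j}t(\eta_i)$ and $A=4D$.

Scale invariance implies $h_j(\lambda\xi)\le\lambda h_j(\xi)$ for $\lambda\ge1$. Also, $d\xi\le2\,m(d\xi)$ on $B_1$. Together with (3.1) and Lemma 3.4, these facts yield
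$$\int_{B_1}\big((f-\bar f)^2+\sigma^2|\nabla\bar f|^2\big)d\xi\lesssim\int_{B_1}\Delta\,dm\lesssim\sum_j\int_{B_2}h_j\,dm\lesssim G.\tag{3.5}$$
For $\zeta$ itself we have $b\ge2\varepsilon\rho^4$. Lemma 3.2 then removes the weight altogether:
$$\int_B\mathbb Eh(\xi+\zeta)\,m(d\xi)\lesssim\int_{B_1}h\,d\xi\qquad\text{for all }h\ge0.\tag{3.6}$$

For part 1, let $\kappa$ be the Lebesgue mean of $\bar f$ on $B$. By (3.5), (3.6), (3.1) and the Payne–Weinberger inequality,
$$\int(f-\kappa)^2d\mu_B\lesssim G+\int_B(f-\kappa)^2d\xi\lesssim G+\int_B|\nabla\bar f|^2d\xi\lesssim\sigma^{-2}G.$$
The last step uses $\sigma\le2D$.

For part 2, let $u$ attain the minimum defining $\sigma$. Put $w=2D\sigma$ and $\Sigma=\Sigma(u,w)$. If $\xi\in Z$, then $\xi+\zeta\in\Sigma$. Apply (3.6) to $f^2\mathbf 1_\Sigma$, and then use (3.1) and (3.5). This gives
$$\int_Zf^2d\mu_B\lesssim G+\int_{B\cap\Sigma}f^2d\xi\lesssim G+\int_{B\cap\Sigma}\bar f^{\,2}d\xi.$$
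Lemma 3.5 with $r=w/\delta\le1/D$ shows that
$$\int_{B\cap\Sigma}\bar f^{\,2}d\xi\lesssim\delta\int_{B_1}\bar f^{\,2}d\xi+\delta^{-1}\sigma^2\int_{B_1}|\nabla\bar f|^2d\xi.$$
The claim follows from (3.5), since $\int_{B_1}f^2d\xi\lesssim\int f^2d\mu_B$. ∎

### 3.6 The Ensemble at a Single Scale

Let $\mathbb E_B$ denote expectation under $\mu_B^{\otimes N}$, and let $H=\max_kt(\xi_k)$.

**Proposition 3.8.** *For every $\delta\in(0,1/2]$ there is a constant $\kappa$ such that*
$$\mathbb E_B\big[(F-\kappa)^2\mathbf 1_{H\ge\rho^2}\big]\lesssim\mathcal R:=\mathbb E_B\big[(\delta F^2+\delta^{-4}\Gamma)\mathbf 1_{H\ge\rho^4}\big].$$
*The implicit constant does not depend on $\delta$.*

*Proof.* Let $\mu_1=\mu_2=\mu_B(\,\cdot\mid t\ge\rho^4)$, and let $\mu_k=\mu_B$ for $k\ge3$. Put $Q=\bigotimes_k\mu_k$ and $\kappa=\mathbb E_QF$.

*Step 1: reduction to $Q$.* Fix $i$ and consider the event $t(\xi_i)\ge\rho^2$. Apply Corollary 3.6(3) to $F-\kappa$, with $\eta=\xi_i$, successively in the variables $\xi_k$ for $k\in\{1,2\}\setminus\{i\}$. Summing over $i$ gives
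$$\mathbb E_B\big[(F-\kappa)^2\mathbf 1_{H\ge\rho^2}\big]\lesssim\mathcal R+\mathbb E_B\big[(F-\kappa)^2\mathbf 1_{t(\xi_1),t(\xi_2)\ge\rho^4}\big]\le\mathcal R+\operatorname{Var}_QF.$$
It remains to prove $\operatorname{Var}_QF\lesssim\mathcal R$.

*Step 2: one-walker estimates.* Under $Q$, the walkers other than $k$ almost surely form a basis. Denote its least singular value by $\sigma_k$ and its parallelepiped by $Z_k$. This basis contains walker 1 or walker 2, so it satisfies the hypothesis of Lemma 3.7.

By Lemma 3.4, we have $\mu_k\lesssim\mu_B$. Only two factors of $Q$ differ from $\mu_B$. Hence the law of the basis is $\lesssim\mu_B^{\otimes D}$ restricted to $\{\max_{j\ne k}t(\xi_j)\ge\rho^4\}$.

Set $\sigma'=\delta/(2D^2)$ and $\sigma''=\delta\sigma'$, and write $\operatorname{Var}_k$ for the variance in $\xi_k\sim\mu_k$. The two parts of Lemma 3.7 give
$$\mathbb E_Q\big[\mathbf 1_{\sigma_k\ge\sigma''}\operatorname{Var}_kF\big]\lesssim\mathcal R,\tag{3.7}$$
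$$\mathbb E_Q\big[F^2\,\mathbf 1_{\sigma_k<\sigma',\ \xi_k\in Z_k}\big]\lesssim\mathcal R.\tag{3.8}$$

*Step 3: one well-conditioned basis repairs the others.* We claim that, for $i\ne k$,
$$\mathbb E_Q\big[F^2\,\mathbf 1_{\sigma_k\ge\sigma',\ \sigma_i<\sigma''}\big]\lesssim\mathcal R.\tag{3.9}$$
Fix the walkers other than $k$, with $\sigma_k\ge\sigma'$. Let $u$ be a unit normal to the span of the $D-1$ walkers other than $i$ and $k$.

If $\sigma_i<\sigma''$, there is a unit vector $(c_j)_{j\ne i}$ with $|\sum_{j\ne i}c_j\xi_j|<\sigma''$. Then
$$\sigma'(1-|c_k|)\le\Big|\sum_{j\ne i,k}c_j\xi_j\Big|\le\sigma''+2D|c_k|.$$
Since $\sigma''\le\sigma'/2$, this implies $|c_k|\ge\sigma'/(6D)$. Taking the inner product with $u$ gives $|u\cdot\xi_k|\le\sigma''/|c_k|\le6D\delta$. Thus $\xi_k\in\Sigma:=\Sigma(u,6D\delta)$.

We next check that $\mu_k(\Sigma)\lesssim\delta$. For $k\le2$, this follows from Corollary 3.6(1). For $k\ge3$, the vector $u$ is orthogonal to $\xi_1$ or to $\xi_2$, so Corollary 3.6(2) applies. Therefore
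$$\int_\Sigma F^2d\mu_k\le2\operatorname{Var}_kF+2\mu_k(\Sigma)\int F^2d\mu_k\lesssim\operatorname{Var}_kF+\delta\int F^2d\mu_k.$$
Now (3.9) follows from (3.7) and $\delta\,\mathbb E_QF^2\lesssim\mathcal R$.

*Step 4: conclusion.* The $D+1$ walkers are linearly dependent. Choose $k$ to be the index of a coefficient of largest absolute value in a linear relation. Then $\xi_k\in Z_k$.

Suppose that $\sigma_i<\sigma''$. For this $k$, either $\sigma_k<\sigma'$, or else $\sigma_k\ge\sigma'$ and $k\ne i$. So the events in (3.8) and (3.9) cover $\{\sigma_i<\sigma''\}$. Since $\sigma_i$ does not depend on $\xi_i$, the Efron–Stein inequality gives
$$\operatorname{Var}_QF\le\sum_i\Big(\mathbb E_Q\big[\mathbf 1_{\sigma_i\ge\sigma''}\operatorname{Var}_iF\big]+\mathbb E_Q\big[F^2\mathbf 1_{\sigma_i<\sigma''}\big]\Big)\lesssim\mathcal R.\qquad∎$$

### 3.7 The Spectral Gap – the Lower Bound

*Proof of Theorem A.* We return to the body $K$, and write $\mathbb P$ and $\mathbb E$ for $\mu^{\otimes N}$. For $\ell\ge0$, define
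$$T_\ell=\rho^\ell\sup_Kt,\qquad v_\ell=\mathbb P(H<T_\ell),\qquad S_\ell=\{T_{\ell+1}\le H<T_\ell\}.$$
The sets $S_\ell$ partition $K^N$. Conditionally on $H<T_\ell$, the walkers are independent with law $\mu_B$, where $B=K\cap\{t<T_\ell\}$. With $p=\nu/(5L)$, Lemma 3.4 therefore gives
$$\mathbb P(S_\ell)\ge pv_\ell,\qquad v_{\ell+1}\le(1-p)v_\ell.\tag{3.10}$$

Proposition 3.8, multiplied by $v_\ell$, provides constants $\kappa_\ell$ such that
$$e_\ell:=\mathbb E\big[(F-\kappa_\ell)^2\mathbf 1_{S_\ell\cup S_{\ell+1}}\big]\lesssim\mathbb E\big[(\delta F^2+\delta^{-4}\Gamma)\mathbf 1_{S_\ell\cup\dots\cup S_{\ell+3}}\big].$$
Summing over $\ell$ and using Proposition 3.3, we obtain
$$\sum_\ell e_\ell\lesssim\delta\,\mathbb EF^2+\delta^{-4}\mathcal E(F).\tag{3.11}$$

It remains to compare the constants. Put
$$y_\ell=\sqrt{v_\ell}\,|\kappa_\ell-\kappa_0|,\qquad b_\ell=\sqrt{v_{\ell+1}}\,|\kappa_{\ell+1}-\kappa_\ell|.$$
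Both $\kappa_\ell$ and $\kappa_{\ell+1}$ approximate $F$ on $S_{\ell+1}$. By (3.10), this gives $b_\ell^2\le2(e_\ell+e_{\ell+1})/p$.

Also $y_0=0$ and $y_{\ell+1}\le(1-p/2)y_\ell+b_\ell$. Young's convolution inequality then yields $\sum y_\ell^2\le4p^{-2}\sum b_\ell^2$. Hence, by (3.11),
$$\operatorname{Var}_\Pi F\le\mathbb E(F-\kappa_0)^2\le2\sum_\ell e_\ell+2\sum_\ell y_\ell^2\le M^{C_0}\big(\delta\,\mathbb EF^2+\delta^{-4}\mathcal E(F)\big)$$
for a universal constant $C_0$. We may assume $\mathbb EF=0$. Choosing $\delta=M^{-C_0}/2$ gives $\operatorname{Var}_\Pi F\le M^C\mathcal E(F)$ for $N=d+2$.

Finally, let $N>d+2$, and let $S$ be a uniformly random set of $d+2$ walkers. It meets any fixed nonempty set with probability at least $1/N$. Use the Efron–Stein decomposition, and then apply the case just proved to the walkers in $S$, with the others fixed:
$$\frac1N\operatorname{Var}_\Pi F\le\mathbb E_S\,\mathbb E_\Pi\operatorname{Var}_SF\le M^C\,\mathbb E_S\frac{\sum_{k,j\in S,\,k\ne j}\mathcal E_{kj}(F)}{(d+2)(d+1)}=M^C\mathcal E(F).\qquad∎$$

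### 3.8 The Spectral Gap – the Upper Bounds

*Proof of Theorem B.* **Part 1.** If $N\le d$, the affine span of the ensemble is preserved by every move and is not almost surely constant. If $N=d+1$, an accepted move multiplies the signed volume of the simplex by $z>0$. Its sign is therefore preserved, and each sign has probability $1/2$. In both cases there is a nonconstant invariant function.

For the other two parts we take $F(X)=f(x_1)$, so that $\mathcal E(F)=\mathcal E_{12}(F)/N$. Let $x$ and $x^+$ be the positions of walker 1 before and after a stationary step of $P_{12}$. Given $x_2$, both have law $\pi$. Moreover, $|x^+-x_2|/|x-x_2|\in[1/a,a]$.

**Part 2.** For large $R<R'$, let
$$h(x)=\min\{|x|,R'\}^{q/2},\qquad f=(h-R^{q/2})_+.$$
Suppose that $|x_2|\le\sqrt R$ and $f(x)\ne f(x^+)$. Then one of $|x|$ and $|x^+|$ exceeds $R$. Consequently $\big|\log|x^+|-\log|x|\big|\le\lambda_R$, where $\lambda_R$ is deterministic and tends to $\log a$ as $R\to\infty$. In this case,
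$$(f(x)-f(x^+))^2\le(q\lambda_R/2)^2\big(h(x)^2+h(x^+)^2\big).$$
If $|x_2|>\sqrt R$, we use the bound $2f(x)^2+2f(x^+)^2$ instead. Together these give
$$\mathcal E_{12}(F)\le(q\lambda_R/2)^2\,\mathbb E_\pi h^2+2\,\pi(|x|>\sqrt R)\,\mathbb E_\pi f^2.$$

By Cauchy–Schwarz, $\operatorname{Var}_\pi f\ge\pi(|x|\le R)\,\mathbb E_\pi f^2$. As $R'\to\infty$, we have $\mathbb E_\pi h^2\to\infty$ while $|h-f|\le R^{q/2}$, so $\mathbb E_\pi h^2/\mathbb E_\pi f^2\to1$. Letting first $R'\to\infty$ and then $R\to\infty$ proves the bound.

**Part 3.** Let $\pi$ be the mixture of the uniform distributions on the balls $\{|x|\le n!\}$, $n\ge1$, with weights $p_n\propto e^{-n!}$. It is radially nonincreasing, and $\int e^{|x|/2}\pi(dx)<\infty$.

Let $f$ be the indicator of $A_n=\{|x|>n!\}$, and note that $\sum_{i>n}p_i\le2\pi(A_n)$. By reversibility, $\mathcal E_{12}(F)$ is the probability that $x\in A_n$ and $x^+\notin A_n$. If both $x_2$ and $x^+$ lie outside $A_n$, then $|x|\le(2a+1)\,n!$. Therefore
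$$\mathcal E_{12}(F)\le\pi(A_n)^2+\Big(\frac{2a+1}{n+1}\Big)^d\sum_{i>n}p_i=o(\pi(A_n)).$$
Since $\operatorname{Var}_\pi f=\pi(A_n)(1-\pi(A_n))$, the gap is zero. ∎

## Appendix A. From the Spectral Gap to Mixing Times

Norms and inner products in this appendix are those of $L^2(\Pi)$. We first keep the spectrum away from $-1$, using the familiar positivity argument for independence samplers.

**Lemma A.1.** *With $\alpha=1/(2a)$, we have $\langle F,(I+P_{kj})F\rangle\ge\alpha\|F\|^2$.*

*Proof.* Condition on the other walkers and on the direction of $x_k-x_j$. Then $F=f(u)$, where $u=\log|x_k-x_j|$ has some density $\varrho$. The proposal $u'$ has density $c_ae^{(u'-u)/2}$ on $|u'-u|\le\log a$. On this range, accepted transitions have joint density
$$J(u,u')=c_ae^{(u+u')/2}\min\{e^{-u}\varrho(u),e^{-u'}\varrho(u')\}.$$

Partition $\mathbb R$ into intervals of length $\log a$. On each interval $J$ is a positive semidefinite kernel, because $\min\{v,w\}=\int_0^\infty\mathbf 1_{v>r}\mathbf 1_{w>r}\,dr$. Let $E$ be the event that $u$ and $u'$ lie in the same interval. Then
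$$\mathbb P(E\mid u)\ge c_aa^{-1/2}\log a\ge\alpha.$$

Let $u^+$ be the next state. Using positive semidefiniteness for accepted moves and $u^+=u$ for rejected ones, we get
$$\langle F,(I+P_{kj})F\rangle\ge\tfrac12\mathbb E\big[(f(u)+f(u^+))^2\mathbf 1_E\big]\ge\mathbb E\big[f(u)^2\mathbf 1_E\big]\ge\alpha\|F\|^2.\qquad∎$$

*Proof of Corollary 2.1.* Let $F$ have mean zero. By Lemma A.1 and the spectral theorem, every average $P'$ of the kernels $P_{kj}$ satisfies
$$\|F\|^2-\|P'F\|^2\ge\alpha\langle F,(I-P')F\rangle.\tag{A.1}$$
In particular, Theorem A gives $\|PF\|^2\le(1-\alpha/(NM^C))\|F\|^2$.

For a sweep we use a telescoping argument of the kind found in the detectability lemma (Anshu et al., 2016). Fix the order and the partner sets. Write the sweep as an operator $P_N\cdots P_1$, and let $\mathcal E_i$ be the Dirichlet form of $P_i$. Put
$$F_0=F,\qquad F_i=P_iF_{i-1},\qquad S=\sum_i\mathcal E_i(F_{i-1}).$$
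By (A.1), we have $\|F\|^2-\|F_N\|^2\ge\alpha S$.

Since $0\le I-P_i\le2I$, we have $\|F_i-F_{i-1}\|^2\le2\mathcal E_i(F_{i-1})$, and hence $\|F-F_{i-1}\|^2\le2NS$. It follows that
$$\sum_i\mathcal E_i(F)\le\sum_i\big(2\mathcal E_i(F_{i-1})+4\|F-F_{i-1}\|^2\big)\le10N^2S.$$
The left side has average $N\mathcal E(F)\ge M^{-C}\|F\|^2$ over the random choices. By Jensen's inequality, a sweep therefore contracts $\|F\|^2$ by the factor $1-\alpha/(10N^2M^C)$.

Finally, the initial law has a density $h_0\le b^N$ with respect to $\Pi$, so $\|h_0\|\le b^{N/2}$. Let $R$ be either transition operator. For every measurable set $A$,
$$|\mathbb P(X_n\in A)-\Pi(A)|=\big|\langle h_0,R^n(\mathbf 1_A-\Pi(A))\rangle\big|\le b^{N/2}\,\|R^n(\mathbf 1_A-\Pi(A))\|.$$
Both bounds follow after increasing $C$. ∎
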